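\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\bb}{\bar b}
\newcommand{\bc}{\bar c}
\newcommand{\bT}{\bar T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\clm}{clm}
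\DeclareMathOperator{\srg}{srg}
\DeclareMathOperator{\shrp}{shrp}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Exact moduli of isolated calmness and sharp minima\\ via H\"older graphical derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper extends the graphical derivative characterization of H\"older sharp minimizers from convex functions to all lower semicontinuous functions in finite dimensions, and gives an exact formula for the modulus. In linear semi-infinite optimization with an arbitrary compact index set, we compute the H\"older isolated calmness moduli of the solution mapping, and find all orders and dimensions for which, under the Slater condition, perturbations of the objective never change the modulus. We also show that the known lower bounds for the calmness and Lipschitz moduli of this mapping are exact.
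\end{abstract}

\section{Introduction}

This paper takes up two theorems of Kruger, L\'opez, Yang and Zhu \cite{KLYZ}. By \cite[Theorem~3.16]{KLYZ}, a minimizer of a lower semicontinuous \emph{convex} function in finite dimensions is $(q+1)$-order sharp exactly when the $q$-order graphical derivative of the subdifferential is positively definite, and this derivative determines the modulus up to the factor $(q+1)^{q+1}/q^q$. In \cite[Theorem~4.2]{KLYZ}, $q$-order isolated calmness is characterized for the solution mapping of a linear semi-infinite problem. There the criterion involving the graphical derivative of this mapping and the formula for the modulus require the index set to be \emph{finite}. Our aim is to dispense with both assumptions and to compute the moduli exactly.

Section~\ref{S2} collects the definitions. In Section~\ref{S3}, we characterize sharp minimizers of an arbitrary lower semicontinuous function (Theorem~\ref{T3}). The criterion reduces to that of \cite{KLYZ} in the convex case, has optimal constants, and yields the exact modulus.

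Section~\ref{S4} deals with linear semi-infinite problems with an arbitrary compact index set. We first find the moduli of every order without any constraint qualification. Theorem~\ref{T4} then shows precisely which of the statements proved in \cite{KLYZ} for finite index sets, or under the N\"urnberger condition, remain true under the Slater condition alone. In the case $q=1$, we prove that the lower bounds for the calmness modulus in \cite{CKLPT,CHLP} and for the Lipschitz modulus in \cite{CGP} are exact. The latter question is posed as an open problem in \cite[Section~2]{CKLPT}. In Section~\ref{S5}, the moduli of order $q>1$ are computed explicitly for problems with finitely many nondegenerate active indices.

We follow the notation of \cite{KLYZ}. The letters $X$ and $Y$ stand for nontrivial normed spaces, $X^*$ is the dual of $X$, and products carry the maximum norm. We write $\alpha_+:=\max\{\alpha,0\}$, and set $d(x,\emptyset):=+\infty$, $1/0:=+\infty$ and $1/(+\infty):=0$. The symbols $\co$, $\cone$ and $\cl$ denote the convex hull, the convex conical hull (which always contains $0$) and the closure. The Fr\'echet subdifferential $\partial f(x)$ of $f:X\to\R\cup\{+\infty\}$ at $x\in\dom f$ consists of all $x^*\in X^*$ such that $f(x')\ge f(x)+\ang{x^*,x'-x}+o(\|x'-x\|)$ as $x'\to x$. It is empty outside $\dom f$, and is the usual subdifferential when $f$ is convex. The order $q$ is always a positive number.

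\section{H\"older graphical derivatives and moduli}\label{S2}

In this section, we recall the constructions and facts from \cite{KLYZ} needed later.

The \emph{$q$-order graphical derivative} of $F:X\rightrightarrows Y$ at $(\bx,\by)\in\gph F$ is the mapping $D_qF(\bx,\by):X\rightrightarrows Y$ whose graph consists of the limits of all convergent sequences $(u_k,v_k)$ such that
\[
(\bx+s_ku_k,\by+s_k^qv_k)\in\gph F\quad\text{for some}\quad s_k\downarrow0 .
\]
This graph is invariant under $(u,v)\mapsto(su,s^qv)$, $s>0$. For such a mapping $H$, we set
\[
\|H\|^+_q:=\sup_{(u,v)\in\gph H\setminus\{(0,0)\}}\frac{\|v\|}{\|u\|^q},\qquad
\|H\|^*_q:=\inf_{(u,u^*)\in\gph H,\;u\ne0}\frac{\ang{u^*,u}_+}{\|u\|^{q+1}},
\]
with $\sup\emptyset=0$ and $\inf\emptyset=+\infty$. The second quantity requires $Y=X^*$. If it is positive, $H$ is called \emph{$q$-order positively definite}. For $f:X\to\R\cup\{+\infty\}$ and $\bx\in\dom f$, we set
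\[
f'_q(\bx;u):=\liminf_{u'\to u,\;s\downarrow0}\frac{f(\bx+su')-f(\bx)}{s^q},\qquad
\|f'_q(\bx;\cdot)\|_q:=\inf_{\|u\|=1}f'_q(\bx;u)_+ .
\]

\begin{definition}
The moduli of \emph{$q$-order sharp minimum} of $f$, \emph{$q$-order strong subregularity} of $F$, and \emph{$q$-order isolated calmness} of $S:=F^{-1}$ are, respectively,
\begin{gather*}
\shrp_qf(\bx):=\Big(\liminf_{x\to\bx,\;x\ne\bx}\frac{f(x)-f(\bx)}{\|x-\bx\|^q}\Big)_+,\\
\srg_qF(\bx,\by):=\liminf_{x\to\bx,\;x\ne\bx}\frac{d(\by,F(x))}{\|x-\bx\|^q},\qquad
\clm_qS(\by,\bx):=\srg_qS^{-1}(\bx,\by).
\end{gather*}
Each property is said to hold when its modulus is positive.
\end{definition}

These are the moduli of \cite[Definitions~3.1 and 3.12]{KLYZ}; cf.\ \cite[Remark~3.2(i)]{KLYZ}. The next statement combines \cite[Propositions~3.4, 3.11, 3.14 and Corollary~3.8]{KLYZ}.

\begin{proposition}\label{P2}
\begin{enumerate}
\item If $\dim X<+\infty$, then $\shrp_qf(\bx)=\|f'_q(\bx;\cdot)\|_q$.
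\item If $\dim X<+\infty$ and $Y=X^*$, then $\|D_qF(\bx,\by)\|^*_q\le\srg_qF(\bx,\by)$, and $\srg_qF(\bx,\by)\le\|u^*\|$ whenever $u^*\in D_qF(\bx,\by)(u)$ and $\|u\|=1$.
\item $\clm_qS(\by,\bx)\le\big(\|D_{1/q}S(\by,\bx)\|^+_{1/q}\big)^{-q}$.
\end{enumerate}
\end{proposition}

The following criterion does not restrict the parameter space. Its statement and proof are the H\"older version of those in \cite[Section~5]{CDK}.

\begin{proposition}\label{P2b}
Let $\dim X<+\infty$. Then $\clm_qS(\by,\bx)>0$ if and only if $\|D_{1/q}S(\by,\bx)\|^+_{1/q}<+\infty$.
\end{proposition}

\begin{proof}
Necessity follows from Proposition~\ref{P2}(iii). If the modulus is zero, there are $(y_k,x_k)\in\gph S$ with $s_k:=\|x_k-\bx\|\downarrow0$ and $(y_k-\by)/s_k^q\to0$. Any cluster point of $(x_k-\bx)/s_k$ is a unit vector in $D_{1/q}S(\by,\bx)(0)$. Hence $\|D_{1/q}S(\by,\bx)\|^+_{1/q}=+\infty$.
\end{proof}

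\section{H\"older sharp minimizers of lower semicontinuous functions}\label{S3}

In this section, unless stated otherwise, $\dim X<+\infty$, $f:X\to\R\cup\{+\infty\}$ is lower semicontinuous, $\bx\in\dom f$, and
\[
\ell:=\liminf_{x\to\bx,\;x\ne\bx}\frac{f(x)-f(\bx)}{\|x-\bx\|^{q+1}} .
\]
Thus $\shrp_{q+1}f(\bx)=\ell_+$. The condition $\ell>-\infty$ holds at every local minimizer, and implies $0\in\partial f(\bx)$.

Without convexity, sharpness cannot be read off $D_q\partial f(\bx,0)$.

\begin{example}
Let $\alpha\ge0$, $f(0):=0$ and $f(x):=|x|^{q+1}(\alpha+|x|+\sin^2(1/x))$ for $x\in\R\setminus\{0\}$. Then $0$ is a strict minimizer and $\shrp_{q+1}f(0)=\alpha$. The continuous function $f'(x)/|x|^q=O(1)-\sin(2/x)/|x|$ takes every real value arbitrarily close to $0$ on either side. Hence $\gph D_q\partial f(0,0)=\R^2$ for all $\alpha\ge0$.
\end{example}

We therefore discard some subgradients before differentiating. Given $\theta\in(0,q+1)$, set
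\begin{equation}\label{trunc}
\partial_\theta f(x):=\{x^*\in\partial f(x)\mid\theta(f(x)-f(\bx))\le\ang{x^*,x-\bx}_+\}.
\end{equation}
If $f$ is convex, then $\partial_1f=\partial f$. An inequality of this type, imposed on all gradients, defines quasar-convex functions \cite{HSS}. In \eqref{trunc} it only selects subgradients and places no restriction on $f$.

The next lemma shows that $(q+1)\ell$ is a kind of eigenvalue of the derivative of \eqref{trunc}. Its proof employs the minimum of $f$ over spheres, as was done for semi-algebraic functions in \cite[Theorem~3.1]{DI}.

\begin{lemma}\label{L3}
Let $\ell$ be finite and $\theta\in(0,q+1)$. There exists $(u,u^*)\in\gph D_q\partial_\theta f(\bx,0)$ such that $\|u\|=1$ and
\[
\ang{u^*,u}=\|u^*\|=(q+1)\ell\quad\text{if }\ell\ge0,\qquad \ang{u^*,u}<0\quad\text{if }\ell<0 .
\]
\end{lemma}

\begin{proof}
Let $\bx=0$, $f(0)=0$ and $p:=q+1$. The sign and finiteness of $\ell$, and the mapping $D_q\partial_\theta f(0,0)$, do not depend on the norm. Since $(u,u^*)$ can be rescaled, we may assume the norm to be Euclidean when $\ell\le0$. The functions
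\[
\varphi(s):=\min_{\|x\|=s}f(x)\quad(s>0),\qquad \mu(\sigma):=e^{-p\sigma}\varphi(e^\sigma)\quad(\sigma\in\R)
\]
are lower semicontinuous, and $\liminf_{\sigma\to-\infty}\mu(\sigma)=\ell$. We claim that, for every $\eps>0$, there are $\sigma<-1/\eps$ and $\nu\in\partial\mu(\sigma)$ such that
\begin{equation}\label{claim}
|\mu(\sigma)-\ell|<\eps,\quad|\nu|\le4\eps,\quad\text{and, if }\ell=0,\text{ either }\mu(\sigma)\le0\text{ or }\nu\ge0 .
\end{equation}

Suppose first that $\ell=0$ and $\mu>0$ on $(-\infty,\sigma_1]$ for some $\sigma_1<-1/\eps$. Choose $\sigma_0<\sigma_1$ with $\mu(\sigma_0)<\min\{\eps,\mu(\sigma_1)\}$. Let $\sigma$ minimize $\mu+\eps(\sigma_0-\cdot)_+^2$ on $[\sigma_0-1,\sigma_1]$. The values at both end points exceed the value at $\sigma_0$, so $\sigma$ is an interior point. Hence \eqref{claim} holds with $\nu:=2\eps(\sigma_0-\sigma)_+$.

In all other cases, choose $\sigma_0<-1-1/\eps$ such that $\mu>\ell-\eps$ on $(-\infty,\sigma_0+1]$ and $\mu(\sigma_0)<\ell+\eps$. If $\ell=0$, we can also require $\mu(\sigma_0)\le0$. A minimizer $\sigma$ of $\mu+2\eps(\cdot-\sigma_0)^2$ on $[\sigma_0-1,\sigma_0+1]$ is again an interior point, and $\mu(\sigma)\le\mu(\sigma_0)$. Hence \eqref{claim} holds with $\nu:=4\eps(\sigma_0-\sigma)$.

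Let $(\sigma_k,\nu_k)$ correspond to $\eps=1/k$. Set $s_k:=e^{\sigma_k}$ and $\kappa_k:=p\mu(\sigma_k)+\nu_k$. Then $\kappa_k\to p\ell$ and $s_k^q\kappa_k\in\partial\varphi(s_k)$. Since $\theta<p$, it follows from \eqref{claim} that
\begin{equation}\label{filter}
\theta\mu(\sigma_k)\le(\kappa_k)_+\quad\text{for all large }k .
\end{equation}
Choose $x_k\in X$ and $j_k\in X^*$ with $\|x_k\|=s_k$, $f(x_k)=\varphi(s_k)$, $\|j_k\|=1$ and $\ang{j_k,x_k}=s_k$. For each large $k$, as $x\to x_k$,
\begin{align*}
f(x)\ge\varphi(\|x\|)&\ge f(x_k)+s_k^q\kappa_k(\|x\|-\|x_k\|)+o(\|x-x_k\|)\\
&\ge f(x_k)+s_k^q\kappa_k\ang{j_k,x-x_k}+o(\|x-x_k\|).
\end{align*}
The last step uses $\kappa_k>0$ if $\ell>0$, and the differentiability of the Euclidean norm if $\ell\le0$. Together with \eqref{filter}, this gives $s_k^q\kappa_kj_k\in\partial_\theta f(x_k)$. Let $(u,j)$ be a cluster point of $(x_k/s_k,j_k)$. Then $\|u\|=\|j\|=\ang{j,u}=1$, and $u^*:=p\ell j$ has the required properties.
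\end{proof}

The next theorem removes convexity from the finite-dimensional characterization in \cite[Theorem~3.16]{KLYZ}. The point $\bx$ need not be known to be a minimizer.

\begin{theorem}\label{T3}
Let $\ell>-\infty$ and $\theta\in(0,q+1)$. The following assertions are equivalent:
\begin{enumerate}
\item $\bx$ is a $(q+1)$-order sharp minimizer of $f$;
\item $D_q\partial_\theta f(\bx,0)$ is $q$-order positively definite;
\item $\ang{u^*,u}>0$ for all $(u,u^*)\in\gph D_q\partial_\theta f(\bx,0)$ with $u\ne0$.
\end{enumerate}
Moreover,
\begin{equation}\label{T3-1}
\frac1{q+1}\|D_q\partial_\theta f(\bx,0)\|^*_q\le\shrp_{q+1}f(\bx)\le\frac1\theta\|D_q\partial_\theta f(\bx,0)\|^*_q ,
\end{equation}
and consequently,
\[
\shrp_{q+1}f(\bx)=\frac1{q+1}\,\lim_{\theta\uparrow q+1}\|D_q\partial_\theta f(\bx,0)\|^*_q .
\]
\end{theorem}

\begin{proof}
Let $0<\tau<\shrp_{q+1}f(\bx)$. By \eqref{trunc}, $\ang{x^*,x-\bx}_+\ge\theta\tau\|x-\bx\|^{q+1}$ for all $x$ near $\bx$ and $x^*\in\partial_\theta f(x)$. Substituting $x=\bx+s_ku_k$, $x^*=s_k^qu_k^*$ and passing to the limit, we get $\ang{u^*,u}_+\ge\theta\tau\|u\|^{q+1}$ on $\gph D_q\partial_\theta f(\bx,0)$. This proves (i) $\Rightarrow$ (ii) and the second inequality in \eqref{T3-1}. The implication (ii) $\Rightarrow$ (iii) is obvious. If (i) fails, then $-\infty<\ell\le0$, and the pair in Lemma~\ref{L3} violates (iii). The first inequality in \eqref{T3-1} is trivial if $\ell=+\infty$, and follows from Lemma~\ref{L3} otherwise.
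\end{proof}

\begin{corollary}\label{C3}
Let $f$ be convex and $\bx$ be its minimizer. Then
\begin{equation}\label{C3-1}
\shrp_{q+1}f(\bx)\le\|D_q\partial f(\bx,0)\|^*_q\le\srg_q\partial f(\bx,0)\le(q+1)\shrp_{q+1}f(\bx).
\end{equation}
\end{corollary}

\begin{proof}
Take $\theta=1$ in Theorem~\ref{T3} and Lemma~\ref{L3}, and use Proposition~\ref{P2}(ii).
\end{proof}

\begin{remark}
\begin{enumerate}
\item Theorem~\ref{T3} holds, with the same proof, if $\partial f$ in \eqref{trunc} is replaced by any larger mapping, e.g., the limiting or the Clarke subdifferential.
\item For $q=1$, the convex characterization goes back to \cite{AG}. The closest nonconvex results are those of Chieu, Hien, Nghia and Tuan \cite{CHNT}, also for $q=1$. They show that, if $\ell>-\infty$, positive definiteness of the derivative of the whole limiting subdifferential is sufficient for (i). They prove necessity when $f$ is variationally convex, or is prox-regular, subdifferentially continuous and twice epi-differentiable. Condition (iii) is weaker than theirs and is always necessary.
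\item The last inequality in \eqref{C3-1} can also be deduced from \cite[Theorem~3.4]{MO}.
\end{enumerate}
\end{remark}

By \eqref{C3-1}, the factor $(q+1)^{q+1}/q^q$ in \cite[Theorem~3.16 and Corollary~3.18]{KLYZ} can be replaced by $q+1$. To see that nothing better is possible, we use a piecewise linear function with widely spaced nodes; cf.\ \cite[Example~3.5]{CHNT}. Given $p>1$, let $s_k:=1/k!$ and let $w\mapsto e_kw-\beta_k$ be the affine function that agrees with $w^p$ at $s_{k+1}$ and $s_k$. Set
\begin{equation}\label{chi}
\chi_p(w):=\sup_{k\in\N}(e_kw-\beta_k),\quad w\in\R .
\end{equation}
The slopes $e_k$ decrease strictly, $e_k>s_k^{p-1}$, $e_k/s_k^{p-1}\to1$, and $0<\beta_k\to0$. Moreover, $\chi_p(w)=0$ for $w\le0$, and $\chi_p(w)\ge w^p$ on $[0,1]$, with equality at each $s_k$.

\begin{example}
Let $p:=q+1$ and $\bx=0$. Denote the first three numbers in \eqref{C3-1} by $\rho\le\la\le\tau$. If $f(x)=|x|^p$ on $\R$, then $\rho=1$ and $\la=\tau=p$. If $f(x)=\chi_p(|x|)$, then $e_k\in\partial f(s_k)$, and $\rho=\la=\tau=1$.

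Finally, let $M>0$ be large and, on the Euclidean plane, set $f(x):=\max\{\|x\|^p,\chi_p(x_1+Mx_2)\}$ if $x_2\le0$, and $f(x):=+\infty$ otherwise. Since $f(s_k,0)=s_k^p$ and $e_k(1,M)\in\partial f(s_k,0)$, we have $\rho=\la=1$. Let $x\ne0$, $x^*\in\partial f(x)$ and $w:=x_1+Mx_2$. Then
\[
x^*=\alpha p\|x\|^{q-1}x+(1-\alpha)e\,(1,M)+(0,\nu),
\]
where $\alpha\in[0,1]$, $e\in\partial\chi_p(w)$, $\nu\ge0$ and $\nu x_2=0$. If $\chi_p(w)<\|x\|^p$, we can take $\alpha=1$, and $\|x^*\|\ge p\|x\|^q$. Otherwise, $0<w\le\|x\|$, $|x_2|\le x_1/M$ and $e\ge\chi_p(w)/w\ge\|x\|^q$. Multiplying $x^*$ by $(1,p/M)$ then gives $\|x^*\|\ge(p-O(1/M))\|x\|^q$, uniformly in $x$. Hence $\tau\to p$ as $M\to+\infty$.

Thus, for each of the ratios $\la/\rho$, $\tau/\rho$ and $\tau/\la$, both bounds $1$ and $q+1$ are optimal.
\end{example}

Unlike convexity, the assumption on the dimension cannot be relaxed in any space.

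\begin{example}
Let $\dim X=+\infty$. Take a closed separable infinite-dimensional subspace $Z$ and unit functionals $x_j^*\in X^*$ $(j\in\N)$ separating its points. Then $f(x):=d(x,Z)+\sum_j2^{-j}|\ang{x_j^*,x}|$ is a continuous norm. Its infimum over every sphere centred at $0$ is zero, so $\shrp_{q+1}f(0)=0$. If $s_k^qu_k^*\in\partial f(s_ku_k)$, $s_k\downarrow0$ and $(u_k,u_k^*)\to(u,u^*)$, then $f(u_k)=s_k^q\ang{u_k^*,u_k}\to0$, i.e.\ $u=0$. Hence $\|D_q\partial f(0,0)\|^*_q=+\infty$.
\end{example}

\section{$q$-order isolated calmness moduli in linear semi-infinite optimization}\label{S4}

In this section, we study the problem
\[
P(c,b):\qquad\text{minimize }\ \ang{c,x}\quad\text{subject to }\ \ang{a_t,x}\le b_t,\ t\in T .
\]
Here $T$ is a compact Hausdorff space, $t\mapsto a_t\in\R^n$ is a fixed continuous function, and $(c,b)\in\R^n\times C(T,\R)$ is the parameter. The variable $x$ is measured in an arbitrary norm (Euclidean in the examples), $c$ and $a_t$ in the dual norm, and $b$ in the supremum norm. We write $\cS(c,b)$ for the solution set of $P(c,b)$, fix $((\bc,\bb),\bx)\in\gph\cS$, and set $\cS_{\bc}(b):=\cS(\bc,b)$ and $\bar S:=\cS(\bc,\bb)$.

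Replacing $x$ with $x-\bx$ and $b_t$ with $b_t-\ang{a_t,\bx}$, we assume that $\bx=0$, and hence $\bb\ge0$. The reference point is omitted from the notation for moduli and graphical derivatives. Set
\[
g_t(x):=\ang{a_t,x}-\bb_t,\qquad g(x):=\max_{t\in T}g_t(x),\qquad\bT:=\{t\in T\mid\bb_t=0\}.
\]
With $N(x,r):=\cl\cone\{a_t\mid g_t(x)\ge-r\}$, we define two functions on $\R^n$, which involve only the nominal data:
\[
\psi(x):=\inf\{r\ge g(x)_+\mid d(-\bc,N(x,r))\le r\},\qquad
\psi_0(x):=\inf\{r\ge g(x)_+\mid-\bc\in N(x,r)\}.
\]

The next proposition needs no constraint qualification. The first half of its proof refines the construction in \cite[Theorem~6]{CKLPT}.

\begin{proposition}\label{P4}
For all $x\in\R^n$, $\psi(x)=d((\bc,\bb),\cS^{-1}(x))$ and $\psi_0(x)=d(\bb,\cS_{\bc}^{-1}(x))$. As a consequence,
\[
\clm_q\cS=\|\psi'_q(0;\cdot)\|_q,\qquad\clm_q\cS_{\bc}=\|(\psi_0)'_q(0;\cdot)\|_q .
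\]
\end{proposition}

\begin{proof}
Let $r\ge g(x)_+$ and $-c\in N(x,r)$. Set $b_t:=\bb_t+\max\{g_t(x),-r\}$. Then $b$ is continuous, $\|b-\bb\|\le r$, the point $x$ is feasible for $P(c,b)$, and all $t$ with $g_t(x)\ge-r$ are active at $x$. Hence $\ang{a,x'-x}\le0$ for all $a\in N(x,r)$ and all feasible $x'$. Thus $x\in\cS(c,b)$.

Conversely, let $x\in\cS(c,b)$ and $r>\|b-\bb\|$. Then $g(x)_+\le r$. If $-c\notin N(x,r)$, there is a $z$ such that $\ang{c,z}<0$, and $\ang{a_t,z}\le0$ whenever $g_t(x)\ge-r$. For all other $t$, we have $b_t-\ang{a_t,x}\ge r-\|b-\bb\|>0$. Hence $x+sz$ is feasible for small $s>0$, which contradicts the optimality of $x$. Thus $-c\in N(x,r)$.

These two facts give both distance formulas. The last assertion follows from Proposition~\ref{P2}(i).
\end{proof}

In the rest of the section, $P(\bc,\bb)$ satisfies the \emph{Slater condition}: $g(\hat x)<0$ for some $\hat x$. A \emph{KKT set} at $((c,b),x)\in\gph\cS$ is a set $J$ of indices active at $x$ such that the vectors $a_t$ $(t\in J)$ are linearly independent and $-c=\sum_{t\in J}\la_ta_t$ with all $\la_t>0$. (If $c=0$, then $J=\emptyset$.) If $P(c,b)$ satisfies the Slater condition, such sets exist by the KKT theorem \cite[Proposition~1]{CKLPT} and Carath\'eodory's theorem. For a KKT set $J$ and $r\ge\|b-\bb\|$,
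\begin{equation}\label{basic}
g(x)\le r,\qquad g_t(x)\ge-r\ \ (t\in J),\qquad\ang{c,x}=-\sum_{t\in J}\la_tb_t\le r\sum_{t\in J}\la_t .
\end{equation}
Let $\cJ$ be the family of KKT sets at $((\bc,\bb),0)$. Following \cite{CKLPT,CHLP}, we associate with $J\in\cJ$ a convex function and its directional derivative at $0$:
\[
f_J(x):=\max\{0;\ g(x);\ -g_t(x),\,t\in J\},\qquad
f'_J(u)=\max\{0;\ \ang{a_t,u},\,t\in\bT;\ -\ang{a_t,u},\,t\in J\}.
\]
By complementary slackness, the zero set of $f_J$ is $\bar S$. By the definitions,
\begin{equation}\label{order}
\psi\le\psi_0\le f_J .
\end{equation}

The boundedness of the multipliers in the next lemma is well known; cf.\ \cite[Lemma~10]{CKLPT}.

\begin{lemma}\label{L4}
Let $\gph\cS\ni((c_k,b_k),x_k)\to((\bc,\bb),0)$. KKT sets $J_k$ at these points exist for all large $k$. For any choice of them, along a subsequence, $J_k=\{t_k^1,\ldots,t_k^{j_0}\}$ with $j_0$ independent of $k$, the multipliers $\la_k^j$ converge to some $\la^j\ge0$, and $a_{t_k^j}\to a_{t^j}$ for some $t^j\in\bT$. In particular, $-\bc=\sum_j\la^ja_{t^j}$, and $\{t^1,\ldots,t^{j_0}\}$ contains a member of $\cJ$.
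\end{lemma}

\begin{proof}
There is a $\delta>0$ such that $(b_k)_t-\ang{a_t,\hat x}\ge\delta$ for all $t$ and all large $k$. Hence KKT sets exist, and $\ang{c_k,\hat x-x_k}\ge\delta\sum_j\la_k^j$. Thus the multipliers are bounded. Pass to a subsequence along which $|J_k|$ is constant and all $\la_k^j$ and $a_{t_k^j}$ converge. Let $t^j$ be a cluster point of $(t_k^j)$. Since $t_k^j$ is active at $x_k$, we have $\bb_{t_k^j}\to0$. By continuity, $t^j\in\bT$ and $a_{t_k^j}\to a_{t^j}$. The last claim follows from Carath\'eodory's theorem.
\end{proof}

We start with the first order, where the solution need not be unique. For a nonnegative function $\varphi$ on $\R^n$, set
\[
\er\varphi:=\liminf_{x\to0,\;x\notin\bar S}\frac{\varphi(x)}{d(x,\bar S)} .
\]
By Proposition~\ref{P4}, $1/\er\psi$ and $1/\er\psi_0$ are the conventional (not isolated) calmness moduli of $\cS$ and $\cS_{\bc}$. For finite $T$, the following formula is due to \cite{CKLPT} (unique solution) and \cite{CHLP} (general case). For infinite $T$, these papers obtain it as a lower bound for the calmness modulus, while \cite{CHPT} shows that the two moduli are finite simultaneously.

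\begin{theorem}\label{T4a}
Under the Slater condition, $\er\psi=\er\psi_0=\min_{J\in\cJ}\er f_J$.
\end{theorem}

\begin{proof}
In view of \eqref{order}, it suffices to find a $J\in\cJ$ with $\er f_J\le\er\psi$ when $\er\psi<+\infty$. Choose $x_k\to0$ with $d_k:=d(x_k,\bar S)>0$, and $(c_k,b_k)\in\cS^{-1}(x_k)$ such that $r_k/d_k\to\er\psi$, where $r_k:=\|(c_k,b_k)-(\bc,\bb)\|$. Apply Lemma~\ref{L4}, and take $J\in\cJ$ contained in $\{t^1,\ldots,t^{j_0}\}$. Let $y_k\in\bar S$ satisfy $\|x_k-y_k\|=d_k$.

Let $t^j\in J$. Since $f_J(y_k)=0$, we have $g_{t^j}(y_k)=0$ and $g_{t_k^j}(y_k)\le0$. Hence, by \eqref{basic},
\[
-g_{t^j}(x_k)=\ang{a_{t^j},y_k-x_k}
\le g_{t_k^j}(y_k)-g_{t_k^j}(x_k)+\|a_{t^j}-a_{t_k^j}\|d_k\le r_k+o(d_k).
\]
Also $g(x_k)\le r_k$. Thus $f_J(x_k)\le r_k+o(d_k)$, and $\er f_J\le\er\psi$.
\end{proof}

The compact set $\co\{a_t\mid t\in\bT\}$ does not contain $0$, because $\ang{a_t,\hat x}<0$ on $\bT$. Hence, when $\bc\ne0$, we can define the largest sum of multipliers and the corresponding function:
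\[
\Lambda:=\max\big\{\la>0\mid-\bc/\la\in\co\{a_t\mid t\in\bT\}\big\},\qquad
f_\Lambda(x):=\max\{g(x),\ang{\bc,x}/\Lambda\}.
\]
Bounds on this sum are used to estimate the first order calmness modulus in \cite[Section~5.1]{CKLPT}.

The next theorem concerns, in particular, the equalities
\begin{gather}
\clm_q\cS_{\bc}=\big(\|D_{1/q}\cS_{\bc}\|^+_{1/q}\big)^{-q},\label{E1}\\
\clm_q\cS=\clm_q\cS_{\bc}.\label{E2}
\end{gather}
In \cite[Theorem~4.2]{KLYZ}, equality \eqref{E1} and the second equivalence in (i) below are proved for finite $T$. Equality \eqref{E2} is proved in \cite[Theorem~4.6]{KLYZ} under the N\"urnberger condition, which forces $\cS$ to be single-valued and Lipschitz continuous near $(\bc,\bb)$.

\begin{theorem}\label{T4}
Let $T$ be any compact Hausdorff space, and let the Slater condition hold.
\begin{enumerate}
\item $\clm_q\cS>0\ \Leftrightarrow\ \clm_q\cS_{\bc}>0\ \Leftrightarrow\ \|D_{1/q}\cS_{\bc}\|^+_{1/q}<+\infty$.
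\item $\displaystyle\clm_1\cS=\clm_1\cS_{\bc}=\big(\|D_1\cS_{\bc}\|^+_1\big)^{-1}=\min_{J\in\cJ}\min_{\|u\|=1}f'_J(u)$.
\item If $\bc\ne0$, then
\begin{equation}\label{bounds}
\shrp_qf_\Lambda\le\clm_q\cS\le\clm_q\cS_{\bc}\le\inf_{J\in\cJ}\shrp_qf_J .
\end{equation}
The four numbers coincide if $-\bc/\Lambda\in\{a_t\mid t\in\bT\}$, in particular, if this set is convex.
\item Equality \eqref{E1} holds for all problems satisfying the Slater condition if and only if $q\le1$.
\item Equality \eqref{E2} holds for all such problems in $\R^n$ if and only if $q\le1$ or $n\le2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first equivalence is part of \cite[Theorem~4.2]{KLYZ}. The second one is Proposition~\ref{P2b}.

(ii) If $\bar S=\{0\}$, then, by Theorem~\ref{T4a} and Proposition~\ref{P2}(i), the double minimum is attained and its value $\gamma$ equals both moduli. Otherwise, all functions in \eqref{order} vanish on a segment issuing from $0$, and the same is true with $\gamma=0$. By Proposition~\ref{P2}(iii), it remains to show that $\|D_1\cS_{\bc}\|^+_1\ge1/\gamma$.

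Let $f'_J(u)=\gamma$ and $\|u\|=1$. For $t\in T$ and $s>0$, set
\[
h_t:=\max\{-\gamma,\min\{\gamma,\ang{a_t,u}\}\},\qquad h^s_t:=\max\{h_t,\ang{a_t,u}-\bb_t/s\}.
\]
We have $h_t\ge\ang{a_t,u}$ on $\bT$, with equality on $J$. Hence $h^s$ decreases pointwise to $h$ as $s\downarrow0$, and the convergence is uniform by Dini's theorem. The point $su$ is feasible for $P(\bc,\bb+sh^s)$, and all indices in $J$ are active at it. Thus $su\in\cS_{\bc}(\bb+sh^s)$. It follows that $u\in D_1\cS_{\bc}(h)$, while $\|h\|\le\gamma$.

(iii) The last two inequalities follow from \eqref{order}. Let $\clm_q\cS<+\infty$. Choose $0\ne x_k\to0$ and $(c_k,b_k)\in\cS^{-1}(x_k)$ such that $r_k:=\|(c_k,b_k)-(\bc,\bb)\|$ satisfies $r_k/\|x_k\|^q\to\clm_q\cS$. In Lemma~\ref{L4}, $\sum_j\la^j\le\Lambda$. By \eqref{basic},
\[
\ang{\bc,x_k}\le r_k\sum_j\la_k^j+r_k\|x_k\|\le(\Lambda+o(1))r_k .
\]
Hence $f_\Lambda(x_k)\le(1+o(1))r_k$, which proves the first inequality. If $-\bc/\Lambda=a_t$ with $t\in\bT$, then $J:=\{t\}\in\cJ$ and $f_J=f_\Lambda$.

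(iv) and (v). The `only if' parts are established in Examples~\ref{Ex1} and \ref{Ex2} below. The case $q=1$ is (ii). Every $z\in\R^n$ solves $P(\bc,b)$ with $b_t:=\bb_t+\ang{a_t,z}$. Hence, if $q<1$, both moduli vanish, and \eqref{E1} follows from (i).

It remains to prove \eqref{E2} for $q>1$ and $n\le2$. If $\bc=0$, then $\bar S\ne\{0\}$ and both moduli vanish. If $\clm_1\cS>0$, both are infinite. Otherwise, $\bc\ne0$, and (ii) provides a unit vector $u$ with $\ang{a_t,u}\le0$ on $\bT$ and $\ang{\bc,u}=0$. In particular, $n=2$. Write $-\bc/\Lambda=\sum_j\mu_ja_{t_j}$ as a convex combination with $t_j\in\bT$ and $\mu_j>0$. Then $\ang{a_{t_j},u}=0$, so $a_{t_j}=-\alpha_j\bc$ with $\sum_j\mu_j\alpha_j=1/\Lambda$. All $\alpha_j$ are positive, because $0\notin\co\{a_t\mid t\in\bT\}$. By the definition of $\Lambda$, we have $\alpha_j\ge1/\Lambda$, and therefore $\alpha_j=1/\Lambda$. Now (iii) applies.
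\end{proof}

The \emph{N\"urnberger condition} means that the Slater condition holds and every $J\in\cJ$ has $n$ elements. In this case, $\cS$ is single-valued and Lipschitz continuous near $(\bc,\bb)$; see \cite[Theorem~3]{CKLPT}. Let $\lip\cS$ be the infimum of its Lipschitz constants on neighbourhoods of $(\bc,\bb)$. Let $A_J$ be the matrix with rows $a_t$ $(t\in J)$, acting from $(\R^n,\|\cdot\|)$ to $(\R^n,\|\cdot\|_\infty)$.

The inequality `$\ge$' in the next corollary was proved in \cite{CGP}, together with equality under an additional hypothesis, which holds if $T$ is finite or $n\le3$. Whether that hypothesis can be removed is the open problem stated after \cite[Theorem~5]{CKLPT}.

\begin{corollary}
Under the N\"urnberger condition, $\lip\cS=\sup_{J\in\cJ}\|A_J^{-1}\|$.
\end{corollary}

\begin{proof}
Given $J\in\cJ$ and $\eps>0$, set $b^\eps_t:=\bb_t+\eps\min_{t'\in J}\|a_t-a_{t'}\|$. Then $0$ solves $P(\bc,b^\eps)$, and the active vectors are exactly the rows of $A_J$. By Theorem~\ref{T4}(ii), $\clm_1\cS((\bc,b^\eps),0)=1/\|A_J^{-1}\|$. Letting $\eps\downarrow0$, we get $\lip\cS\ge\|A_J^{-1}\|$.

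Let $L>\sup_{J\in\cJ}\|A_J^{-1}\|$. We claim that, for all $(c,b)$ in a small open ball $V$ around $(\bc,\bb)$, every KKT set $J'$ at $((c,b),\cS(c,b))$ has $n$ elements and satisfies $\|A_{J'}^{-1}\|\le L$. Otherwise, apply Lemma~\ref{L4} to a sequence of violating sets $J_k$. Since $\{t^1,\ldots,t^{j_0}\}$ contains some $J\in\cJ$ and $j_0\le n$, it equals $J$ and $j_0=n$. Then $A_{J_k}^{-1}\to A_J^{-1}$, a contradiction.

We can assume that the Slater condition holds throughout $V$. Apply Theorem~\ref{T4}(ii) at a point $(c,b)\in V$. The corresponding functions satisfy $f'_{J'}(u)\ge\|A_{J'}u\|_\infty\ge\|u\|/L$. Hence
\[
\limsup_{(c',b')\to(c,b)}\frac{\|\cS(c',b')-\cS(c,b)\|}{\|(c',b')-(c,b)\|}\le L\quad\text{for all}\quad(c,b)\in V .
\]
By the mean value inequality along segments, $\cS$ is $L$-Lipschitz on $V$.
\end{proof}

The next two examples complete the proof of Theorem~\ref{T4}. From now on, $q>1$ and $q':=q/(q-1)$.

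\begin{example}\label{Ex1}
Consider the nominal problem
\[
\text{minimize }\ z\quad\text{subject to }\ tw-z\le|t|^{q'}/q',\ t\in[-1,1],
\]
with $x=(w,z)$. The Slater condition holds, $\bT=\{0\}$, $\Lambda=1$, and $f_\Lambda(x)=\max\{|w|^q/q-z,z\}$ near $0$. By Theorem~\ref{T4}(iii), $\clm_q\cS_{\bc}=1/(2q)$.

Let $u\in D_{1/q}\cS_{\bc}(h)$. Then $(w_k,z_k):=s_ku_k\in\cS_{\bc}(\bb+s_k^qh^k)$ for some $s_k\downarrow0$ and $(h^k,u_k)\to(h,u)$. The constraint with $t=\operatorname{sign}(w_k)|w_k|^{q-1}$ gives
\[
|w_k|^q/q-z_k\le s_k^q(h_0+o(1)).
\]
In Lemma~\ref{L4}, $\sum_j\la_k^j=1$ and $t_k^j\to0$. Hence the equality in \eqref{basic} gives $z_k\le-s_k^q(h_0+o(1))$. It follows that $w_k=o(s_k)$ and $z_k=O(s_k^q)$, i.e.\ $u=0$. Thus the right-hand side of \eqref{E1} is $+\infty$, and \eqref{E1} fails.
\end{example}

\begin{example}\label{Ex2}
Let $M>1$, and let $s_k$, $e_k$, $\beta_k$ be as in \eqref{chi} with $p:=q$. Set $e'_k:=(e_k-s_k^{q+1})/M>0$ and $e_\infty=e'_\infty=\beta_\infty:=0$. With $x=(y,z,w)$, consider the nominal problem
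\[
\begin{aligned}
&\text{minimize}&&y+Mz\\
&\text{subject to}&&e_kw-y\le\beta_k,\quad-e'_kw-z\le0\quad(k\in\N\cup\{\infty\}),\qquad-w\le0 .
\end{aligned}
\]
The index set consists of two convergent sequences with their limits, and an isolated point. The origin is a solution, and $(e_1+1,1,1)$ is a Slater point. We show that
\begin{equation}\label{gap}
\clm_q\cS\le\frac1{2M}<\frac12=\clm_q\cS_{\bc}.
\end{equation}

Let $r_k:=e'_ks_k/2$ and $x_k:=(s_k^q,-r_k,s_k)$. Then $g(x_k)=r_k$, and $g_t(x_k)$ equals $0$ and $-r_k$ for the $k$th constraints of the first and second families. Hence
\[
(-1,0,e_k)+M(0,-1,-e'_k)=-\bc+(0,0,s_k^{q+1})\in N(x_k,r_k).
\]
Since $r_k/s_k^q\to1/(2M)$, we have $\psi(x_k)\le r_k$ for large $k$. As $\|x_k\|/s_k\to1$, this proves the first inequality in \eqref{gap}. For the set $J$ of the two limit indices, $f_J(s_k^q/2,0,s_k)=s_k^q/2$. Hence $\clm_q\cS_{\bc}\le1/2$.

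For the opposite estimate, consider a sequence of points $0\ne x=(y,z,w)\to0$ with $x\in\cS_{\bc}(b)$ and $r:=\|b-\bb\|=O(\|x\|^q)$, and choose KKT sets at them. Their multipliers are bounded. By \eqref{basic}, $y,z,w\ge-r$ and $y+Mz\le O(r)$. Thus $y,z=O(r)$ and $w/\|x\|\to1$. Eventually $w>r$, so the last constraint is not in the KKT set.

The multipliers of the first and second families sum to $1$ and $M$, respectively. Since the last coordinate of $\bc$ is zero, the KKT set contains an index $j$ of the first family and an index $i$ of the second one with $e_j\le Me'_i$. By \eqref{basic},
\[
w^q\le\chi_q(w)\le y+r\le e_jw+2r,\qquad e'_iw\le r-z\le2r .
\]
If $j=\infty$, then $w^q\le2r$. Otherwise, $i<\infty$ and $e_j\le Me'_i<e_i$, so $j\ge i+1$. Along the terms of this kind, $e'_i\le2r/w\to0$. Hence $i\to\infty$ and $e_jw\le2re_{i+1}/e'_i=o(r)$. In both cases $w^q\le(2+o(1))r$, which completes the proof of \eqref{gap}.

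For $n>3$, add variables $v_4,\ldots,v_n$, constraints $-v_l\le0$, and the term $\sum_lv_l$ to the objective. The argument is unchanged: take $v_l=0$ in the upper estimates, and note that $v_l=O(r)$ in the lower one. Since $M$ is arbitrary, the ratio of the two moduli is unbounded for every $q>1$ and $n\ge3$.
\end{example}

\section{$q$-order isolated calmness moduli of reducible problems}\label{S5}

In this section, we compute the moduli of order $q>1$ for a class of problems in which both outer inequalities in \eqref{bounds} can be strict. We keep the notation of Section~\ref{S4}, use the Euclidean norm, and make the following assumptions.
\begin{itemize}
\item[(A1)] $\bT=\{t_1,\ldots,t_m\}$ with $1\le m<n$, the vectors $a_i:=a_{t_i}$ are linearly independent, and $-\bc=\sum_i\la_ia_i$ with all $\la_i>0$.
\item[(A2)] Each $t_i$ has an open neighbourhood $T_i$, identified by a homeomorphism with an open neighbourhood of $t_i=0$ in $\R^{d_i}$ $(d_i\ge0)$. On $T_i$, the function $t\mapsto a_t$ is $C^1$ with derivative $B_i$ at $0$, and $\bb_t=\omega_i(t)+o(\|t\|^{q'})$. Here $\omega_i:\R^{d_i}\to\R$ is convex, positively homogeneous of degree $q'$, and positive outside $0$.
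\end{itemize}
By (A1), there is a $z$ with $\ang{a_i,z}<0$ for all $i$, so $sz$ is a Slater point for small $s>0$. If $q=2$ and $\bb$ is $C^2$, then (A2) says that each $t_i$ is a nondegenerate interior minimizer of the slack. This is the classical setting of the reduction approach; cf.\ \cite{HK}. H\"older estimates for solutions of semi-infinite problems under growth conditions are well known \cite{KH}. Our concern is the exact constant.

Let $K:=\{a_1,\ldots,a_m\}^\perp$, and let $\Pi$ be the orthogonal projection onto $K$. The convex conjugate $\omega_i^*$ is finite and continuous. We use the Fenchel--Young gaps
\[
\Delta_i(u,\xi):=\omega_i(\xi)+\omega_i^*(B_i^\top u)-\ang{B_i\xi,u}\ge0,\qquad u\in\R^n,\ \xi\in\R^{d_i}.
\]

\begin{theorem}\label{T5}
Under {\rm(A1)} and {\rm(A2)},
\[
\clm_q\cS=\clm_q\cS_{\bc}=\frac12\min\Big\{\max_{1\le i\le m}\Delta_i(u,\xi_i)\ \Big|\ u\in K,\ \|u\|=1,\ \Pi\sum_{i=1}^m\la_iB_i\xi_i=0\Big\}.
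\]
\end{theorem}

\begin{proof}
Denote the right-hand side by $\gamma$. The minimum is attained, since $\Delta_i(u,\cdot)$ is coercive uniformly in unit vectors $u$. Shrinking the sets $T_i$, we can assume that they are disjoint and, with some $L,\delta>0$,
\begin{equation}\label{coerc}
g_t(x)-\ang{a_i,x}\le L\|t\|\|x\|-\delta\|t\|^{q'}\quad\text{for all}\quad t\in T_i,\ x\in\R^n .
\end{equation}
For $t\notin\bigcup_iT_i$ and $x$ near $0$, the values $g_t(x)$ stay below a negative constant.

Let $x_k=s_ku_k$ with $s_k\downarrow0$ and $u_k\to u$. Since $(q-1)q'=q$, assumption (A2) gives
\begin{equation}\label{exp}
g_t(x_k)=\ang{a_i,x_k}+s_k^q\big(\ang{B_i\xi,u}-\omega_i(\xi)+o(1)\big)\quad\text{for}\quad t=s_k^{q-1}\xi\in T_i,
\end{equation}
uniformly for bounded $\xi$. By \eqref{coerc}, for any constant $C$, the inequality $g_t(x_k)-\ang{a_i,x_k}\ge-Cs_k^q$ confines $\xi$ to a bounded set independent of $k$. Hence
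\begin{equation}\label{sup}
\sup_{t\in T_i}g_t(x_k)=\ang{a_i,x_k}+s_k^q\big(\omega_i^*(B_i^\top u)+o(1)\big).
\end{equation}

We first show that $\gamma\le\tau:=\clm_q\cS$. Let $\tau<+\infty$. Choose $x_k\in\cS(c_k,b_k)$ such that $s_k:=\|x_k\|\downarrow0$, $x_k/s_k\to u$ and $r_k/s_k^q\to\tau$, where $r_k:=\|(c_k,b_k)-(\bc,\bb)\|$. Apply Lemma~\ref{L4}. Along a further subsequence, each $t_k^j$ stays in one set $T_{i(j)}$. By \eqref{basic}, $g_{t_k^j}(x_k)-\ang{a_{i(j)},x_k}\ge-2r_k$. Thus we can assume that $t_k^j/s_k^{q-1}$ converges to some $\xi^j$. Subtracting \eqref{exp} from \eqref{sup} and using \eqref{basic} again, we obtain $\Delta_{i(j)}(u,\xi^j)\le2\tau$.

By linear independence, $\sum_{j:\,i(j)=i}\la^j=\la_i>0$. In particular, every $i$ is of the form $i(j)$. Since $|g_{t_k^j}(x_k)|\le r_k$, it follows from \eqref{exp} that $\ang{a_i,x_k}=O(s_k^q)$ for all $i$. Hence $u\in K$. Set $\xi_i:=\la_i^{-1}\sum_{j:\,i(j)=i}\la^j\xi^j$. By convexity, $\Delta_i(u,\xi_i)\le2\tau$. Finally, since $\Pi\bc=\Pi a_i=0$,
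\[
\Pi\sum_j\la_k^j(a_{t_k^j}-a_{i(j)})=\Pi(\bc-c_k)=O(s_k^q).
\]
Dividing by $s_k^{q-1}$ and passing to the limit gives $\Pi\sum_i\la_iB_i\xi_i=0$. Thus $\gamma\le\tau$.

It remains to show that $\clm_q\cS_{\bc}\le\gamma$. We claim that, for a suitable minimizer $(u,\xi_1,\ldots,\xi_m)$ and all small $s>0$, there are $t^i(s)\in T_i$ with
\begin{equation}\label{curve}
t^i(s)=s^{q-1}(\xi_i+o(1)),\qquad-\bc\in\cone\{a_{t^1(s)},\ldots,a_{t^m(s)}\}.
\end{equation}
If some unit vector $u\in K$ satisfies $B_i^\top u=0$ for all $i$, then $(u,0,\ldots,0)$ is a minimizer, and we take $t^i(s):=t_i$. Otherwise, take any minimizer. The derivative of the $C^1$ mapping $(\mu,t^1,\ldots,t^m)\mapsto\sum_i\mu_ia_{t^i}$ at $(\la,0,\ldots,0)$ is surjective, because a vector orthogonal to its range lies in $K$ and is annihilated by all $B_i^\top$. Its kernel contains $(\nu,\xi_1,\ldots,\xi_m)$ for some $\nu\in\R^m$. By the implicit function theorem, this vector is the initial velocity of a curve on which the mapping equals $-\bc$. Evaluating the curve at time $s^{q-1}$ gives \eqref{curve}, since all $\la_i>0$.

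Choose $z$ such that $\ang{a_i,z}=\gamma-\omega_i^*(B_i^\top u)$ for all $i$, and set $x_s:=su+s^qz$. By \eqref{exp} and \eqref{sup},
\[
g(x_s)=s^q(\gamma+o(1)),\qquad g_{t^i(s)}(x_s)=s^q(\gamma-\Delta_i(u,\xi_i)+o(1))\ge-s^q(\gamma+o(1)).
\]
In view of \eqref{curve}, $\psi_0(x_s)\le s^q(\gamma+o(1))$. Since $\|x_s\|/s\to1$, Proposition~\ref{P4} yields $\clm_q\cS_{\bc}\le\gamma$.
\end{proof}

When $q=2$, the variables $\xi_i$ can be eliminated.

\begin{corollary}\label{C5}
Let $q=2$, and let {\rm(A1)} and {\rm(A2)} hold with $\omega_i(\xi)=\frac12\ang{Q_i\xi,\xi}$, where the $Q_i$ are symmetric positive definite. Set $H_i:=B_iQ_i^{-1}B_i^\top$, and let $H$ be the restriction of $\Pi\sum_i\la_iH_i$ to $K$. If $H$ is singular, both moduli vanish. Otherwise,
\[
\clm_2\cS=\clm_2\cS_{\bc}=\frac14\Big(\max_{w\in K,\;\|Hw\|=1}\ \sum_{i=1}^m\la_i\ang{H_iw,w}^{1/2}\Big)^{-2}.
\]
\end{corollary}

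\begin{proof}
Set $\zeta_i:=Q_i^{-1}B_i^\top u-\xi_i$. Then $\Delta_i(u,\xi_i)=\frac12\ang{Q_i\zeta_i,\zeta_i}$, and the linear constraint in Theorem~\ref{T5} becomes $Hu=\Pi\sum_i\la_iB_i\zeta_i$. If $H$ is singular, $\zeta=0$ is admissible. Otherwise, the modulus equals $\frac14\|G\|^{-2}$, where $G\zeta:=H^{-1}\Pi\sum_i\la_iB_i\zeta_i$ and $\zeta$ is measured in the norm $\max_i\ang{Q_i\zeta_i,\zeta_i}^{1/2}$. For a unit vector $v\in K$ and $w:=H^{-1}v$, the maximum of $\ang{v,G\zeta}=\sum_i\la_i\ang{B_i^\top w,\zeta_i}$ over the unit ball is $\sum_i\la_i\ang{H_iw,w}^{1/2}$. Maximizing over $v$ gives $\|G\|$.
\end{proof}

\begin{example}
For the problem of minimizing $x_1$ over the unit disc in \cite[Example~4.7]{KLYZ}, we have $m=1$, $\la_1=Q_1=1$ and $B_1=(0,-1)^\top$. Hence $\clm_2\cS=1/4$.

Next, with $x=(y,z,w)$, consider the problem
\[
\text{minimize }\ y+z\quad\text{subject to }\ tw-y\le t^2/2,\quad 2tw-z\le t^2/2\quad(t\in[-1,1]).
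\]
Here $K$ is the $w$-axis, $\la_1=\la_2=1$, and $H_1$, $H_2$, $H$ act on $K$ as multiplication by $1$, $4$, $5$. By Corollary~\ref{C5}, $\clm_2\cS=\clm_2\cS_{\bc}=25/36$. There is a single KKT set $J$, $\Lambda=2$, and near $0$,
\[
f_\Lambda(x)=\max\Big\{\frac{w^2}2-y,\ 2w^2-z,\ \frac{y+z}2\Big\},\qquad
f_J(x)=\max\Big\{\frac{w^2}2-y,\ 2w^2-z,\ y,\ z\Big\}.
\]
Hence $\shrp_2f_\Lambda=5/8$ and $\shrp_2f_J=1$. Both outer inequalities in \eqref{bounds} are strict. In particular, the formula in terms of the nominal KKT sets, exact for $q=1$ by Theorem~\ref{T4}(ii), does not extend to $q=2$.
\end{example}

\end{document}
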